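# Trading Depth for Radius in the D-L Hierarchy of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The D-L hierarchy of Li, Dong, Zhou and Rush orders graph neural networks (GNNs) by the subgraph that a node aggregates over in one layer. A layer of radius $k$ can do the work of $k$ message passing layers, so one might expect about $n/k$ layers to exhaust its power on graphs with $n$ nodes. We show that this expectation is wrong and find the correct order. For every $k\le n/\log n$, the classes $\mathcal G(D_k)$ and $\mathcal G(L_k)$ reach their full discriminative power at depth
$$\Theta\Big(\min\Big\{n,\ \frac nk\log\frac nk\Big\}\Big).$$
Thus enlarging the radius from $1$ to $\log n$ saves at most a constant factor in worst-case depth, and every larger order of radius saves an unbounded factor. The lower bound holds for connected graphs of bounded degree without node features. The upper bound holds for all graphs and all features.

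## 1 Introduction

A GNN can be made to see further by adding layers, or by enlarging the region that each layer reads. Li et al. (2019) organized the second option into a hierarchy of aggregation regions $D_1\subseteq L_1\subseteq D_2\subseteq\cdots$. They showed that depth cannot replace radius: one $L_1$ layer counts triangles, and no stack of $D_1$ layers does.

In this work we ask the converse question. *How many layers does a larger region save?* More precisely, we ask how deep a network with region $D_k$ or $L_k$ must be before further layers stop separating new pairs of $n$-node graphs.

Counting receptive fields suggests the answer $n/k$, because at that depth each node has heard from its whole component. We construct pairs of graphs that $\mathcal G(D_k)$ separates, but only after $\Omega(\min\{n,(n/k)\log(n/k)\})$ layers. For $k=\lceil\log n\rceil$ this is linear in $n$, as it is for ordinary message passing.

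We then prove a matching upper bound for all $k\le n/\log n$. For still larger $k$ our two bounds differ by an additive $O(\log n)$. Both results concern expressiveness, with no restriction on the width of a layer or on the cost of computing it.

## 2 Related Work

Xu et al. (2019) and Morris et al. (2019) matched message passing layers with rounds of the 1-dimensional Weisfeiler-Lehman (1-WL) test. Larger regions have been studied by Li et al. (2019), Nikolentzos et al. (2019), Papp and Wattenhofer (2022), and Feng et al. (2022), among others. The refinement that we use for $L_k$ is the $k$-hop subgraph WL test of Chen et al. (2025). These works mainly ask which graphs a given radius separates. For the depth required as $k$ grows, we know of no earlier bounds beyond the elementary $\Omega(n/k)$ and $O(n)$ recalled in Section 4.

The closest results concern iteration numbers. For 1-WL, which is the level $D_1$, Krebs and Verbitsky (2015) gave pairs needing $n-O(\sqrt n)$ rounds. Kiefer and McKay (2020) found infinitely many graphs that stabilize only after $n-1$ rounds. For 2-WL the order is also linear (Fürer, 2001; Döring and Neuen, 2026). Lichter et al. (2019) showed that it is linear even when a round may use walks of any length. The last three papers color pairs of nodes and aggregate by counting. Our networks store only node colors but may apply any invariant function to a ball, so those bounds do not transfer.

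Our proofs borrow several tools. The lower bound uses the parity gadgets of Cai et al. (1992). Reusing variables to make a slow instance smaller is an idea found in Berkholz and Nordström (2016) and Grohe et al. (2023), although our construction is different. The upper bound uses the halving idea of Hopcroft (1971) and the linear bound on subgroup chains in symmetric groups (Babai, 1986; Cameron et al., 1989). It also uses a volume-ratio estimate familiar from random metric partitions (Călinescu et al., 2001; Fakcharoenphol et al., 2004).

## 3 Background

Graphs are finite, simple and undirected, and a node $v$ may carry a feature $X_v$. We omit the self-loops that Li et al. add at every node, since they carry no information. We write $d(u,v)$ for distance, $N(v)$ for the set of neighbours of $v$, and $B_r(v)=\{u:d(u,v)\le r\}$. Logarithms have base 2.

The region $L_k(v)$ is the subgraph induced on $B_k(v)$. The region $D_k(v)$ is obtained from it by deleting the edges whose ends are both at distance $k$ from $v$. For $R\in\{D_k,L_k\}$, a network in $\mathcal G(R)$ starts from $h^{(0)}_v=X_v$ and computes
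$$h_v^{(t+1)}=\mathrm{Com}_t\Big(h_v^{(t)},\ \mathrm{Agg}_t\big(R(v),v,h^{(t)}|_{R(v)}\big)\Big).$$
Here $\mathrm{Agg}_t$ is any isomorphism-invariant function of a rooted graph with features. We allow it to ignore part of the region, which does not change the maximum power of the class. A network *separates* two graphs if their multisets of final node representations differ.

## 4 Depth in the D-L Hierarchy

The most powerful networks of a class are described by a color refinement.

**Definition 1.** The *$R$-refinement* sets $\chi_0(v)=X_v$, and lets $\chi_{t+1}(v)$ be the isomorphism type of $R(v)$, rooted at $v$ and colored by $\chi_t$.

By induction, $h_v^{(t)}$ is always a function of $\chi_t(v)$. Conversely, on any finite set of graphs, injective choices of $\mathrm{Agg}_t$ and $\mathrm{Com}_t$ make $h_v^{(t)}$ determine $\chi_t(v)$. Hence some $t$-layer network in $\mathcal G(R)$ separates two graphs exactly when their multisets of $\chi_t$-colors differ. At every $t$, a larger region gives a coloring that is at least as fine.

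**Definition 2.** The *saturation depth* $T_R(n)$ is the least $T$ with the following property: whenever $\mathcal G(R)$ separates two graphs with at most $n$ nodes each, it does so with $T$ layers. The *node saturation depth* $T_R^{\mathrm{node}}(n)$ is the least $T$ such that, for nodes of such graphs, $\chi_T(v)=\chi_T(v')$ implies $\chi_t(v)=\chi_t(v')$ for all $t$.

Once a round splits no color class in the disjoint union of two graphs, no later round does. Therefore
$$T_R(n)\le T_R^{\mathrm{node}}(n)\le 2n.\tag{1}$$
In the other direction, $t$ layers read only the ball of radius $kt$. Long trees therefore give $T_R(n)=\Omega(n/k)$, as we check in Appendix 7.2.5.

### 4.1 Constructing Slow Pairs

Pairs that a much smaller radius already separates cannot be slow. For $j<k$, one $D_k$ layer can simulate $\lfloor (k-1)/j\rfloor$ layers of $L_j$. By (1), a pair separated by $\mathcal G(L_j)$ is thus separated by $\mathcal G(D_k)$ in $O(nj/k)$ layers.

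We therefore need a long chain of deductions, each using a cycle of length about $k$. Disjoint cycles would allow only about $n/k$ deductions, so the cycles have to overlap heavily.

Our construction uses doubled cycles, called *buses*. A deduction carries one bit along two buses, encoded in their relative orientation. Because the bit is relative, it never distinguishes the two strands of a bus, and the bus can be used again. Each bus node can take part in about $\min\{k,\log(n/k)\}$ deductions without creating short cycles that let one deduction interfere with another.

## 5 Theoretical Properties

Our first theorem makes this construction precise. A single pair of graphs serves both $D_k$ and $L_k$.

**Theorem 1.** *There is a constant $c>0$ such that, for all $n\ge6$ and $1\le k\le n$, there are two connected graphs without features, with at most $n$ nodes and maximum degree at most $28$, for which the following hold.*

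- *Some network in $\mathcal G(D_k)$ separates them.*
- *Every network in $\mathcal G(L_k)$ that separates them has at least $c\min\{n,(n/k)\log(2n/k)\}$ layers.*

The second statement covers every architecture whose layers are functions of the rooted $k$-hop subgraph. This includes the walk-based building blocks of Li et al. at level $k$.

The next theorem shows that no choice of graphs or features is substantially slower.

**Theorem 2.** *There is a constant $C$ such that, for all $1\le k\le n$ and $R\in\{D_k,L_k\}$,*
$$T_R^{\mathrm{node}}(n)\le C\Big(\frac nk\log\frac{2n}k+\log n\Big).$$

The proof follows the symmetries of small windows in the graph. A symmetry that fixes the boundary of a window extends to the whole graph, so no number of layers can destroy it. The symmetries that can be destroyed are recorded on the boundary, and the graph can be covered by windows of small total boundary.

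Combining the two theorems with (1) answers our question.

**Corollary 1.** *For $n\ge6$, $1\le k\le n/\log n$ and $R\in\{D_k,L_k\}$, both $T_R(n)$ and $T_R^{\mathrm{node}}(n)$ are*
$$\Theta\Big(\min\Big\{n,\ \frac nk\log\frac nk\Big\}\Big),$$
*with absolute implied constants.*

Table 1 lists the resulting regimes. Over most of the range, the radius of the receptive field must exceed the number of nodes by an unbounded factor.

| Aggregation radius | Saturation depth $T$ | Receptive radius $kT$ |
|---|---|---|
| $k=O(1)$ | $\Theta(n)$ | $\Theta(n)$ |
| $k\le\log n$ | $\Theta(n)$ | $\Theta(kn)$ |
| $\log n\le k\le n^{1-\varepsilon}$, fixed $\varepsilon>0$ | $\Theta((n/k)\log n)$ | $\Theta(n\log n)$ |
| $\log n\le k\le n/\log n$ | $\Theta((n/k)\log(n/k))$ | $\Theta(n\log(n/k))$ |

Table 1: Worst-case depth at which $\mathcal G(D_k)$ and $\mathcal G(L_k)$ attain their full discriminative power. The proofs are in Appendixes 7.2 and 7.3.

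## 6 Conclusion

We determined, up to constant factors, how many layers each level $k\le n/\log n$ of the D-L hierarchy needs. Radius begins to save depth only beyond order $\log n$, and even then it saves a logarithmic factor less than the receptive field suggests. The half step from $D_k$ to $L_k$ does not change the order of the answer. We leave open whether the additive $\log n$ in Theorem 2 can be removed, which would extend the result to all $k\le n$.

## 7 Appendixes

### 7.1 Basic Facts

Let $R\in\{D_k,L_k\}$. The $R$-refinement has the following properties.

**(F1)** The color $\chi_{t+1}(v)$ determines $\chi_t(v)$ and the degree of $v$. If $\chi_t$ and $\chi_{t+1}$ induce the same partition of a graph, so do all later colorings. We then call the graph *stable* at time $t$.

**(F2)** An automorphism that preserves $\chi_0$ preserves every $\chi_t$.

**(F3)** If $\chi_{t+1}(v)=\chi_{t+1}(v')$, then some $\chi_t$-preserving isomorphism between the subgraphs induced on $B_{k-1}(v)$ and $B_{k-1}(v')$ sends $v$ to $v'$.

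**(F4)** Suppose every component has at most $n$ nodes. For a color $a$ of $\chi_t$, let $d_a(v)$ be the distance from $v$ to the nearest node of that color, possibly $\infty$. Then $\chi_{t+\lceil n/k\rceil}(v)$ determines $d_a(v)$.

The first three follow directly from Definition 1. For (F4), induction on $s$ shows that $\chi_{t+s}(v)$ determines whether $d_a(v)\le sk$, and its value if so. Indeed, $d_a(v)\le(s+1)k$ exactly when some $u\in B_k(v)$ has $d_a(u)\le sk$. In that case $d_a(v)$ is the minimum of $d(v,u)+d_a(u)$ over these $u$.

We also use the following theorem of Cameron et al. (1989). For $m\ge1$, the greatest number of strict inclusions in a chain of subgroups of $S_m$ is $\lceil 3m/2\rceil-\beta(m)-1$, where $\beta(m)$ counts the ones in the binary expansion of $m$. In particular, for every $m\ge0$ this number of inclusions is at most $3m/2$.

### 7.2 Proof of Theorem 1

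**Theorem.** *For $n\ge6$ and $1\le k\le n$, there are two connected featureless graphs with at most $n$ nodes and maximum degree at most $28$ that $\mathcal G(D_k)$ separates, and for which $\mathcal G(L_k)$ needs $\Omega(\min\{n,(n/k)\log(2n/k)\})$ layers.*

*Proof.* Until Section 7.2.5 assume that $k\ge3$ and $n/k\ge2^{50}$. We make no attempt to optimize constants. Put
$$\ell=\min\Big\{\Big\lfloor\frac k3\Big\rfloor,\Big\lfloor\frac{\log(n/k)}{50}\Big\rfloor\Big\},\qquad 
\lambda=\Big\lfloor\frac k{3\ell}\Big\rfloor,\qquad 
M=\Big\lfloor\frac n{1216\lambda}\Big\rfloor,$$
and let $\Lambda=24\ell+1$ and $K=13\ell$. Then $\ell,\lambda\ge1$ and
$$3\ell\lambda\le k<6\ell\lambda,\qquad M\ge\Big\lfloor\frac{\ell n}{512k}\Big\rfloor.\tag{2}$$
Since $\Lambda(\Lambda+1)\le650\ell^2\le2^{10\ell}$ and $5^{13}<2^{31}$, we also have
$$M\ge2^{50\ell-9}\ge2^{41\ell}\ge\Lambda(\Lambda+1)5^K.\tag{3}$$
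We construct a pair that needs more than $M/36$ layers. By (2), this is the required order.

#### 7.2.1 The host graph

A *bus* is a cycle whose nodes have *heights* $0,1,\dots,\Lambda-1\in\mathbb Z_\Lambda$ in cyclic order. The host graph $F$ consists of disjoint buses and additional nodes $z_0,\dots,z_M$, called *junctions*. The height of $z_i$ is $i\ell\bmod\Lambda$.

For each $1\le i\le M$ we choose two different buses $P_i,Q_i$. We join each of $z_{i-1}$ and $z_i$ to the node of its own height on $P_i$ and to the node of its own height on $Q_i$. These four edges are the *taps* of *channel* $i$. Along every edge of $F$, the height changes by $0$ or $\pm1$.

**Lemma 1.** *The buses can be chosen so that $F$ is connected, has at most $8M$ edges, has all degrees between $2$ and $4$, and satisfies:*

$(*)$ *A closed walk of length at most $K$ traverses the four taps of any one channel with the same parity.*

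*Proof.* Let $F_0$ consist of $\lceil3M/\Lambda\rceil$ buses and the isolated node $z_0$. We obtain $F_i$ from $F_{i-1}$ by adding $z_i$ and channel $i$, maintaining $(*)$ and maximum degree at most $4$.

Call a bus *free* if no earlier channel $i'\equiv i\pmod\Lambda$ uses it. Fewer than $2M/\Lambda$ buses are not free. By (3), more than $(\Lambda+1)5^K$ are free. A ball of radius $K$ in $F_{i-1}$ has at most $5^K$ nodes. We can therefore choose a free bus $P_i$ at distance more than $K$ from $z_{i-1}$, and then a free bus $Q_i$ at distance more than $K$ from both $z_{i-1}$ and $P_i$.

A bus node of height $h$ receives a tap of channel $i$ only if $(i-1)\ell\equiv h$ or $i\ell\equiv h$. Since $\ell$ is invertible modulo $\Lambda$ and we use only free buses, it receives at most two taps. The degree bound follows.

It suffices to check $(*)$ for cycles, because the edges that a closed walk uses an odd number of times decompose into cycles. Let $Z$ be a cycle of length at most $K$ that uses a new tap. Write the new taps as
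$$z_{i-1}p,\quad z_{i-1}q,\quad z_ip',\quad z_iq',\qquad p,p'\in P_i,\quad q,q'\in Q_i.$$
Deleting them from $Z$ leaves paths. By our choice of buses, each path of positive length joins $p$ to $p'$ or $q$ to $q'$. In particular, neither junction ends such a path, so $Z$ uses both or neither of the new taps at each junction. Each of $p,q,p',q'$ lies on just one new tap, and so ends a path of positive length whenever that tap is used. It follows that $Z$ consists of all four new taps, a $p$–$p'$ path and a $q$–$q'$ path.

Both paths have length at least $\ell$, as their ends differ in height by $\ell$. Closing either one with the bus arc of length $\ell$ therefore gives a closed walk of length at most $K$ in $F_{i-1}$. These two walks satisfy $(*)$, and the added arcs contain no taps. Hence $Z$ satisfies $(*)$ for all earlier channels, as well as for channel $i$.

Finally, delete the unused buses from $F_M$. The result is connected, has minimum degree at least $2$, and has at most $3M+\Lambda+4M\le8M$ edges. ∎

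Let $S$ be obtained from $F$ by replacing every edge with a path of length $\lambda$. In $S$, a *tap* means the edge of a subdivided tap that is incident with its junction. Nodes other than junctions are *plain*. By (2) and Lemma 1, the following hold.

**(S1)** A cycle of length at most $2k+3$ contains all or none of the taps of each channel. This is because $2k+3\le12\ell\lambda+1\le\lambda K$.

**(S2)** We have $d(z_i,z_{i+12})\ge12\ell\lambda>2k$, by comparing heights in $F$.

**(S3)** The taps of channel $i$ lie on a cycle $Z_i$ of length $\lambda(2\ell+4)\le2k$. It consists of two paths from $z_{i-1}$ to $z_i$ whose inner nodes are plain.

#### 7.2.2 The two graphs

For $\sigma\in\mathbb F_2$, the *core* of $G_\sigma$ is defined as follows.

- Over each plain node $x$ there are two nodes $(x,0)$ and $(x,1)$.
- Over each junction $z$ there is a node $(z,\alpha)$ for every $\alpha:N(z)\to\mathbb F_2$ with the prescribed sum. This sum is $\sigma$ if $z=z_M$, and $0$ otherwise.
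- For adjacent plain nodes $x,x'$, we join $(x,a)$ to $(x',a)$ for both $a$.
- For $x\in N(z)$, we join $(z,\alpha)$ to $(x,\alpha(x))$.

The *bit* of $(z_i,\alpha)$ is the sum of $\alpha$ over the two neighbours of $z_i$ belonging to one channel. For $0<i<M$ the two channels at $z_i$ give the same value, and each value occurs on four nodes. Both nodes over $z_0$ have bit $0$, and both nodes over $z_M$ have bit $\sigma$.

Each node of $S$ has at most $16$ other nodes within distance $2$. So there is a map $\kappa:V(S)\to\{1,\dots,18\}$ that differs on any two nodes at distance $1$ or $2$, and takes the value $18$ exactly at $z_0$. We complete $G_\sigma$ by attaching $\kappa(x)$ leaves to every core node over $x$. Let $\pi$ send the core nodes over $x$, and their leaves, to $x$.

Since $|V(S)|\le|E(S)|\le8\lambda M$, the graph $G_\sigma$ has at most $19\cdot8\cdot8\lambda M\le n$ nodes. Degrees in the core lie between $2$ and $10$, so the maximum degree is at most $28$.

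A core node over $x$ has a neighbour over every neighbour of $x$, so every node is joined by a path to a core node over $z_1$. Two core nodes over $z_1$ have a common neighbour unless their vectors are complementary, and complementary ones are linked through a third. Thus $G_\sigma$ is connected.

#### 7.2.3 The class $\mathcal G(D_k)$ separates the graphs

Run the $D_k$-refinement on the disjoint union of $G_0$ and $G_1$ until it is stable. Call a set *closed* if it is a union of color classes. By stability, any set of nodes $v$ defined by an isomorphism-invariant condition on the rooted region $D_k(v)$, with closed sets marked, is again closed.

For each $a\ge1$, the core nodes with exactly $a$ attached leaves form a closed set. Let $V_x$ be the set of core nodes over $x$ in both graphs. Taking $a=18$ shows that $V_{z_0}$ is closed. If $x'\in N(x)$, then $V_{x'}$ consists of the core nodes that have $\kappa(x')$ leaves and a neighbour in $V_x$. As $S$ is connected, every $V_x$ is closed.

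Let $O_i\subseteq V_{z_i}$ be the set of nodes with bit $0$. The set $O_0=V_{z_0}$ is closed. Along a path over plain nodes the second coordinate is constant. Consequently, a node $v\in V_{z_i}$ has bit $0$ exactly when it lies on a cycle that projects bijectively onto $Z_i$ and passes through $O_{i-1}$. By (S3), every such cycle is contained in $D_k(v)$. By induction, all the sets $O_i$ are closed.

The set $O_M$ has two nodes in $G_0$ and none in $G_1$. Hence the two graphs have different multisets of stable colors.

#### 7.2.4 The class $\mathcal G(L_k)$ needs many layers

For $0\le j<M/2$, define a labeling $\psi_j$ on both graphs. The label of a core node of $G_\sigma$ records its image under $\pi$. Over $z_i$ with $i\le j$, it also records the bit. Over $z_i$ with $i\ge M-j$, it also records the bit plus $\sigma$. The label of a leaf is a special symbol together with the label of its neighbour. The multisets of $\psi_j$-labels in $G_0$ and $G_1$ are equal.

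**Lemma 2.** *Suppose $j+12\le M/3$ and $\psi_{j+12}(v)=\psi_{j+12}(v')$. Then some $\psi_j$-preserving isomorphism $L_k(v)\to L_k(v')$ sends $v$ to $v'$.*

*Proof.* Let $u=\pi(v)=\pi(v')$, and let $H_\sigma$ be the subgraph of $G_\sigma$ induced on $\pi^{-1}(B_k(u))$. The map $\pi$ does not increase distances. It is therefore enough to find a $\psi_j$-preserving isomorphism between the appropriate graphs $H_\sigma$ that sends $v$ to $v'$. A label-preserving isomorphism of their core parts extends by arbitrary bijections between corresponding sets of leaves. We may thus ignore leaves and assume that $v,v'$ are core nodes.

*Shifts.* Let $E$ be a set of taps containing an even number from each channel. There is a function $f:B_{k+1}(u)\to\mathbb F_2$, with any prescribed value $f(u)$, such that
$$f(x)+f(x')=\mathbf 1[xx'\in E]\quad\text{for every edge }xx'\text{ within }B_{k+1}(u).\tag{4}$$
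To see this, define $f$ along a breadth-first search tree from $u$. Every other edge closes a cycle of length at most $2k+3$, and this cycle meets $E$ evenly by (S1).

The *shift* by $f$ is the map
$$(x,a)\mapsto(x,a+f(x)),\qquad (z,\alpha)\mapsto(z,\alpha+f|_{N(z)}).$$
It respects both adjacency rules, since $f$ agrees on adjacent plain nodes. By (4), the sum of $\alpha$ on one channel at $z$ changes by the number of that channel's taps at $z$ that lie in $E$. The total sum of $\alpha$ thus changes by $\deg_E(z)$, the number of edges of $E$ at $z$. So the shift is an isomorphism from the core of $H_\sigma$ to the core of $H_{\sigma'}$ provided that:

- $\deg_E(z)$ is even for every junction $z\ne z_M$ in $B_k(u)$; and
- $\deg_E(z_M)\equiv\sigma+\sigma'\pmod 2$ if $z_M\in B_k(u)$.

For $a<b$, let $E(a,b)$ contain, for every channel $a<i\le b$, its two taps leading to $P_i$. This set has odd degree at $z_a$ and $z_b$, and at no other junction.

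*Nodes in different graphs.* By (S2), one of $s=\lfloor M/2\rfloor$ and $s=\lfloor M/2\rfloor+12$ satisfies $z_s\notin B_k(u)$. By (3), we have $M/3<s<2M/3$. A shift with $E=E(s,M)$ maps $H_\sigma$ to $H_{\sigma+1}$. It keeps the bits over $z_i$ for $i<s$ and flips them for $i>s$. It therefore preserves both $\psi_{j+12}$ and $\psi_j$. After applying it, we may assume that $v$ and $v'$ lie in the same graph.

*Nodes over a plain node.* The shift with $E=\varnothing$ and $f\equiv1$ exchanges the two nodes over $u$ and changes no bit.

*Nodes over a junction.* Write $v=(z_i,\alpha)$ and $v'=(z_i,\alpha')$. Let $E_0$ be the set of taps $z_ix$ with $\alpha(x)\ne\alpha'(x)$. A shift with $f(z_i)=0$ sends $v$ to $v'$ whenever the taps of $E$ at $z_i$ are exactly $E_0$.

If the two bits agree, then $E_0$ has an even number of taps from each channel. We take $E=E_0$, and no bit changes.

If the bits differ, then $j+12<i<M-j-12$, since $\psi_{j+12}(v)=\psi_{j+12}(v')$. Moreover, $E_0$ has exactly one tap from each of the channels $i$ and $i+1$. Obtain $E$ from $E(i-12,i+12)$ by replacing its two taps at $z_i$ with $E_0$. Every channel still contributes an even number of taps. The only junctions of odd degree are $z_{i-12}$ and $z_{i+12}$, which lie outside $B_k(u)$ by (S2). The shift changes bits only over junctions $z_{i'}$ with $|i'-i|<12$, and $\psi_j$ records none of these bits. ∎

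For the $L_k$-refinement, $\chi_0$ is constant. By Lemma 2 and induction, $\psi_{12t}$ determines $\chi_t$ on the union of the two graphs whenever $12t\le M/3$. The multisets of $\chi_t$-colors therefore agree for all $t\le M/36$.

#### 7.2.5 The remaining parameters

If $k\le2$ or $n/k<2^{50}$, the claimed bound is $O(n/k)$, and trees suffice. Let $a=\lfloor(n-4)/2\rfloor\ge1$. Take the two trees formed by three paths with a common end, of lengths $(1,a,a+2)$ and $(1,a+1,a+1)$. They are not isomorphic. The 1-WL test distinguishes any two non-isomorphic trees (see Immerman and Lander, 1990), so $\mathcal G(D_k)$ separates them.

The color $\chi_t(v)$ depends only on the rooted induced ball of radius $s=kt$. Lengthening a leg of length at least $2s+2$ by one adds a single member to the multiset of these balls, namely a path on $2s+1$ nodes rooted at its middle. Both trees arise from $(1,a,a)$ by two lengthenings, so they are not separated when $2kt+2\le a$. They are also not separated at $t=0$. Hence at least $\max\{1,(a-2)/(2k)\}=\Omega(n/k)$ layers are needed. ∎

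### 7.3 Proof of Theorem 2

**Theorem.** *For $1\le k\le n$ and $R\in\{D_k,L_k\}$, we have $T_R^{\mathrm{node}}(n)=O((n/k)\log(2n/k)+\log n)$.*

*Proof.* For $k\le6$ this follows from (1). Assume $k\ge7$ and put $\rho=\lfloor(k-1)/6\rfloor$, so that $\rho\ge k/12$.

#### 7.3.1 Reduction to one connected graph

The colors of a node depend only on its component. It thus suffices to bound the time at which the disjoint union of two connected graphs becomes stable.

Suppose that each of them is stable at time $T$ but their union is not. Then some class of $\chi_T$ splits into its parts in the two graphs. So some color of $\chi_{T+1}$ occurs in only one of them. By (F4), the graphs share no color at time $T+1+\lceil n/k\rceil$, and their union is then stable.

From now on, $G$ is one connected graph with at most $n$ nodes. Let $C_t(v)$ be the class of $v$ under $\chi_t$. Say that $v$ is *halved at $t$* if
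$$|C_{t+2}(v)|\le\tfrac12|C_{t+1}(v)|.$$
Call $t\ge0$ *active* if $\chi_{t+2}$ induces a strictly finer partition than $\chi_{t+1}$. At an active time, some whole class of $\chi_{t+2}$ consists of halved nodes. By (F1), the active times form an initial interval, so it suffices to count them.

#### 7.3.2 Halvings inside one window

For a set $W$ of nodes, let $\partial W$ be the set of nodes of $W$ that have a neighbour outside $W$.

**Lemma 3.** *Let $s\ge1$ and $2r\le k-1$. Let $y$ be a node, let $U$ be a union of classes of $\chi_s$, and put $W=B_r(y)\cap U$. The number of times $t\ge s$ at which some node of $W$ is halved is at most*
$$3|\partial W|+2\log|C_s(y)|.$$

*Proof.* For $t\ge s$, a *$t$-map* is a $\chi_t$-preserving isomorphism $G[B_r(y)]\to G[B_r(y')]$ that sends $y$ to $y'$, for some node $y'$. Let $Y_t$ be the set of images of $y$ under $t$-maps. The $t$-maps that fix $y$ preserve $W$. Let $\Gamma_t$ be the group of permutations that they induce on $W$. Both $Y_t$ and $\Gamma_t$ can only shrink as $t$ grows, and $y\in Y_t\subseteq C_s(y)$.

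*The group shrinks at most $3|\partial W|/2$ times.* Elements of $\Gamma_t$ preserve degrees in $G[W]$. By (F1) they also preserve degrees in $G$, since $t\ge1$. So they preserve $\partial W$, and restriction gives a homomorphism $\Gamma_t\to\mathrm{Sym}(\partial W)$.

Let $g$ be in its kernel, and extend $g$ by the identity outside $W$. Every edge leaving $W$ has both ends fixed, so the extension is an automorphism of $G$. It preserves $\chi_0$ and fixes $y$. By (F2), we have $g\in\Gamma_{t'}$ for all $t'\ge s$.

The kernel is therefore the same for all $t\ge s$. Each strict decrease of $\Gamma_t$ is then a strict decrease of its image in $\mathrm{Sym}(\partial W)$. The subgroup chain bound in Section 7.1 proves the claim.

*A halving changes the group or halves $Y_t$.* Suppose that $v\in W$ is halved at $t$. For $t'\ge s$ put
$$\Pi_{t'}=\{(\varphi(y),\varphi(v)):\varphi\text{ is a }t'\text{-map}\}.$$
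The $t'$-maps with a given image of $y$ are obtained from any one of them by precomposing with those that fix $y$. Hence
$$|\Pi_{t'}|=|Y_{t'}|\cdot|\Gamma_{t'}v|,\tag{5}$$
where $\Gamma_{t'}v$ is the orbit of $v$.

Now count by the second coordinate. Let $e(x)$ be the number of $y'$ with $(y',x)\in\Pi_t$. Each such $y'$ lies in $B_r(x)$, so $B_r(y')\subseteq B_{k-1}(x)$. If $x$ and $x'$ have the same $\chi_{t+1}$-color, the isomorphism $\eta$ of (F3) carries $B_r(y')$ onto $B_r(\eta(y'))$. Composing with $\eta$ shows that $(\eta(y'),x')\in\Pi_t$. Thus $e(x)\le e(x')$, and equality holds by symmetry.

So $e$ is constant on $C_{t+1}(v)$. The set $\Pi_{t+2}$ is contained in $\Pi_t$, and its second coordinates lie in $C_{t+2}(v)$. It follows that
$$|\Pi_{t+2}|\le e(v)\,|C_{t+2}(v)|\le\tfrac12e(v)\,|C_{t+1}(v)|\le\tfrac12|\Pi_t|.$$

By (5), either $\Gamma_{t+2}\ne\Gamma_t$ or $|Y_{t+2}|\le|Y_t|/2$. The first alternative holds for at most $3|\partial W|$ values of $t$, since each strict decrease accounts for at most two. The second holds for at most $\log|C_s(y)|$ values of $t$ of each parity. ∎

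#### 7.3.3 While every color is close to every node

Let $t_1$ be the first time at which some ball of radius $2\rho$ misses a color class. Put $t_1=\infty$ if this never happens.

Fix any node $y$. For some $r$ with $2\rho<r\le3\rho$, at most $n/\rho$ nodes are at distance exactly $r$ from $y$. The window $W=B_r(y)$ then has $|\partial W|\le n/\rho$.

If $t$ is active and $t+2<t_1$, then $W$ meets every class of $\chi_{t+2}$, and so contains a halved node. Apply Lemma 3 with $s=1$ and $U=V(G)$. The number of active times $t\ge1$ with $t+2<t_1$ is at most
$$\frac{3n}\rho+2\log n.\tag{6}$$
This finishes the proof if $t_1=\infty$.

#### 7.3.4 After some color is far from some node

Suppose that a class $A$ of $\chi_{t_1}$ misses $B_{2\rho}(x_0)$, and let $A'=C_{t_1+1}(x_0)$. By (F3), the distance between $A$ and $A'$ exceeds $2\rho$. Put $t_2=t_1+1+\lceil n/k\rceil$. By (F4), the color $\chi_{t_2}(x)$ determines the distances from $x$ to $A$ and to $A'$.

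Every node $x$ is at distance more than $\rho$ from one of these two sets. The first $\rho+1$ nodes of a shortest path from $x$ to that set lie in $B_\rho(x)$ and have different $\chi_{t_2}$-colors. Call a node *light* if its $\chi_{t_2}$-class has at most $2n/\rho$ members. Fewer than $\rho/2$ classes are larger than this. Writing $b_r(x)$ for the number of light nodes in $B_r(x)$, we obtain
$$\rho/2\le b_r(x)\le n\qquad\text{for all }x\text{ and all }r\ge\rho.\tag{7}$$

For a light node $y$, an integer $r$ with $\rho<r\le2\rho$, and a real number $0<\theta\le2/\rho$, define the window
$$W(y,r,\theta)=\{x\in B_r(y):\ \theta\, b_r(x)\le1\}.$$
By (F3), the number $b_r(x)$ is determined by $\chi_{t_2+1}(x)$. Hence Lemma 3 applies to each of these windows with $s=t_2+1$, and $|C_s(y)|\le2n/\rho$.

Let $\mu$ be the product of counting measure in $y$, the uniform probability measure in $r$, and Lebesgue measure in $\theta$. Its total mass is at most $2n/\rho$.

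*Every node is covered with mass one.* Fix $x$ and $r$. The window contains $x$ exactly when $y$ is one of the $b_r(x)$ light nodes in $B_r(x)$ and $\theta\le1/b_r(x)$. By (7), this whole interval of $\theta$ is allowed. The resulting mass is $b_r(x)\cdot1/b_r(x)=1$.

*The total boundary is small.* Suppose $y\in B_{r-1}(x)$ and $\theta\le1/b_{r+1}(x)$. Every $x'\in B_1(x)$ then lies in $B_r(y)$ and satisfies $b_r(x')\le b_{r+1}(x)$. So $x\in W\setminus\partial W$. For fixed $r$, the mass of windows with $x\in\partial W$ is therefore at most
$$1-\frac{b_{r-1}(x)}{b_{r+1}(x)}\le\log\frac{b_{r+1}(x)}{b_{r-1}(x)}.$$
The sum of the right side over $\rho<r\le2\rho$ telescopes, and is at most $2\log(2n/\rho)$ by (7). Averaging over $r$ and summing over $x$ gives
$$\int|\partial W|\,d\mu\le\frac{2n}\rho\log\frac{2n}\rho.$$

At each active time $t\ge t_2+1$ some node is halved, so the windows containing a halved node have mass at least one. Summing over $t$ and applying Lemma 3, the number of these times is at most
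$$\int\Big(3|\partial W|+2\log\frac{2n}\rho\Big)\,d\mu\le\frac{10n}\rho\log\frac{2n}\rho.\tag{8}$$

The only times not covered by (6) or (8) are $t=0$ and $t_1-2\le t\le t_2$. There are at most $\lceil n/k\rceil+5$ of them. Since $\rho\ge k/12$, the total number of active times is $O((n/k)\log(2n/k)+\log n)$. Together with Section 7.3.1, this proves the theorem. ∎
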